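# Drift along lines of balanced states and the need for derivative feedback in mean-field networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the balance equations of a strongly coupled network are singular, their solutions form a line, which is naturally read as a continuous attractor. Shaham and Burak based a model of working memory on this reading, using two balanced networks that inhibit each other. We ask whether the states on such a line stand still. We study the Gaussian mean-field equations for finitely many populations of binary neurons, with of order $K$ inputs per neuron. In the Shaham–Burak network, with inhibition at least as fast as excitation, the activity drifts along the line at a velocity that has an explicit limit as $K\to\infty$. This limit vanishes only at isolated points. For a general architecture, we determine exactly when some tuning stops the drift on an open set of balanced states. If these states attract at the usual rate $\sqrt K$, the network must contain populations with equal or complementary activities, whose nonlinearities cancel and whose time constants differ. This is a form of derivative feedback, and it requires $2d$ populations for a $d$-dimensional memory. At finite $K$, no architecture has a continuum of steady states, and with bounded, nondegenerate parameters the drift cannot be uniformly smaller than a power of $K$. Arbitrarily high powers are attained: one excitatory population and $n$ sufficiently fast inhibitory populations retain a value for a time of order $K^{n/2}$.

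## Introduction

A circuit that remembers a continuous quantity through persistent activity needs a continuum of nearly steady states. With linear neurons, such a continuum is obtained by tuning one eigenvalue [1]. With nonlinear neurons, a whole function has to be tuned to zero. The balanced state appears to offer a way around this difficulty, because its population activities obey linear equations when the number $K$ of inputs per neuron is large [2, 3].

Shaham and Burak [4] pursued this idea. They coupled two balanced networks by mutual inhibition, and chose the coupling so that the linear equations have a line of solutions. They concluded that an infinite network can store a value indefinitely as $K\to\infty$, without short-term plasticity or derivative feedback. At finite $K$ they found an approximate attractor, and they measured the diffusion along it.

The linear equations, however, are only a necessary condition for a steady state. They omit terms of order $1/\sqrt K$, and the network responds to any imbalance with a gain of order $\sqrt K$. When the equations are singular, the omitted terms can therefore move the activity at a speed of order one. We ask what this motion is, and which architectures can stop it.

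#### Earlier work on singular balance and persistence

Lim and Goldman [5, 6] showed that excitation and inhibition of equal strength but different speed oppose changes in activity. This mechanism, derivative feedback, is known to be sufficient for slow drift. Hansel and Mato [7] obtained persistent balanced activity through short-term plasticity. Hayakawa and Fukai [8] studied a rate network with singular balance equations, in which the free mode is driven by microscopic fluctuations.

On the rigorous side, MacLaurin and Vilanova [9] derived the limiting dynamics of a stochastic balanced network whose balance condition has a nonsingular, stable Jacobian. Quiñinao and Touboul [10] conjectured confinement to a balanced manifold in a general setting, leaving open the motion along it. Ságodi et al. [11] showed that perturbed continuous attractors survive as slow manifolds. Exact attractors are known in small threshold-linear networks [12]. We know of no earlier result showing that a particular mechanism is necessary for a continuous attractor in the balanced state.

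Below, we first compute the limiting drift in the network of [4], which corrects the conclusion drawn there for $K\to\infty$. We then classify the mean-field architectures in which the drift can be removed, and find that derivative feedback is necessary under the standard stability condition. Finally, we bound the drift at finite $K$ and construct networks in which it is as small as any prescribed power of $K$.

## Results

### Singular balance equations and the drift equation

We consider $P$ populations with activities $m\in(0,1)^P$ and mean-field dynamics [3, 4]

$$
\tau_i\dot m_i=-m_i+\Phi\!\left(\frac{u_i}{\sqrt{\alpha_i(m)}}\right),\qquad u=\sqrt K\,(Wm+E)+Bm-T. \tag{1}
$$

Here $\Phi$ is the standard normal distribution function, and the input variances $\alpha_i$ are polynomials that are positive on $(0,1)^P$. The vector $T$ contains the thresholds. The matrix $B$ describes adjustments of order $\varepsilon=K^{-1/2}$ to the mean weights $W$. We write $\tau=\operatorname{diag}(\tau_i)$ and $\chi(y)=\Phi'(\Phi^{-1}(y))$. Functions and products of vectors are taken componentwise.

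The *balanced set* is $\mathcal M=\{m\in(0,1)^P: Wm+E=0\}$. We assume that it is nonempty and has dimension $d=\dim\ker W\ge1$. We parametrize it as $m(x)=m_*+Rx$, where the columns of $R$ form a basis of $\ker W$. Let $L$ be a $d\times P$ matrix of rank $d$ with $LW=0$.

Suppose that the state moves along $\mathcal M$ with velocity $\dot x=v$. By Eq. 1, its inputs must be $u=\sqrt\alpha\,\Phi^{-1}(y)$, where $y=m+\tau Rv$. Multiplying by $L$ removes the term of order $\sqrt K$ and leaves the *drift equation*

$$
L\left[\sqrt{\alpha(m)}\;\Phi^{-1}(m+\tau Rv)+T-Bm\right]=0,\qquad m=m(x). \tag{2}
$$

This equation does not contain $K$. We call a solution $v$ *stable* if $GW$ has $P-d$ eigenvalues with negative real part, where

$$
G=\operatorname{diag}(g_i),\qquad g_i=\frac{\chi(y_i)}{\tau_i\sqrt{\alpha_i(m)}} .
$$

This is the usual requirement that deviations from balance decay at a rate of order $\sqrt K$.

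We say that trajectories *start at* $x_0$ if their initial activities tend to $m(x_0)$, and their initial inputs lie within a sufficiently small, $K$-independent distance of $\sqrt\alpha\,\Phi^{-1}(y)$. Such trajectories follow a stable solution of Eq. 2 (*Methods*, Lemma 1).

We also allow adjustments more general than $B$ and $T$. A *tuning* is any choice of inputs $u=\sqrt K(W_Km+E_K)$ and variances $\alpha_K$, with $W_K\to W$, $E_K\to E$, and $\alpha_K\to\alpha$ locally uniformly. A tuning *holds* a subset of $\mathcal M$ if every point of the subset is a limit, as $K\to\infty$, of states at which $\dot m\to0$. Any family of steady states that fills out the subset in the limit meets this requirement.

### The mutual inhibition network drifts

In the network of [4], populations 1 and 3 are excitatory, with time constant $\tau_E$. Populations 2 and 4 are inhibitory, with time constant $\tau_I$. The first subnetwork has

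$$
\begin{aligned}
u_1&=\sqrt K(m_1-J_Em_2-\tilde Jm_4+E_0)-T_1, &\quad \alpha_1&=m_1+J_E^2m_2,\\
u_2&=\sqrt K(m_1-J_Im_2)-T_2, & \alpha_2&=m_1+J_I^2m_2 ,
\end{aligned}
$$

and the second is its mirror image. These variances apply when the mutual inhibition is all-to-all. When it is sparse, $\tilde J^2m_4$ is added to $\alpha_1$, and $\tilde J^2m_2$ to $\alpha_3$.

As in [4], we assume that $J_E>J_I>1$ and $0<M<1$, where $J_0=J_E-J_I$ and $M=J_IE_0/J_0$. For $\tilde J=J_0$ the balanced set is the line

$$
m(x)=\left(x,\ \frac{x}{J_I},\ M-x,\ \frac{M-x}{J_I}\right),\qquad 0<x<M .
$$

The right null vector has entries $r_i=1,\,1/J_I,\,-1,\,-1/J_I$, and the left null vector has entries $\ell_i=1,\,-1,\,-1,\,1$. Setting $\tilde J=J_0+\kappa/\sqrt K$ turns Eq. 2 into

$$
\Psi(x,v):=\sum_{i=1}^4\ell_i\sqrt{\alpha_i}\;\Phi^{-1}\!\big(m_i(x)+\tau_ir_iv\big)=\frac{\kappa\,(2x-M)}{J_I}, \tag{3}
$$

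with the variances evaluated at $m(x)$ and $\tilde J=J_0$.

**Theorem 1.** *Let $\tau_I\le\tau_E$ and $\kappa\in\mathbb R$, with either form of mutual inhibition.*

*(a) Eq. 3 has a unique solution $v(x)$ for every $x\in(0,M)$. It is stable and analytic, and its zeros are isolated.*

*(b) Let $\dot x=v(x)$ and $x(0)=x_0$. As $K\to\infty$, mean-field trajectories that start at $x_0$ converge to $m(x(t))$, uniformly on compact time intervals on which $x(t)\in(0,M)$.*

*(c) No tuning holds any open interval of the line.*

*(d) With sparse mutual inhibition and independently drawn connections, the same limit describes the network of binary neurons itself. Let the neurons have independent initial states, with means as in (b), and let the population size $N\to\infty$ before $K\to\infty$. Then the activities at each time covered by (b) converge in probability to $m(x(t))$.*

Thus the line attracts nearby states at a rate of order $\sqrt K$, but almost every stored value moves at a speed that does not decrease with $K$.

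This is compatible with the simulations in [4]. Take all-to-all inhibition with $J_E=4$, $J_I=2.5$, $E_0=0.3$, $\tau_E=10$ ms and $\tau_I=8$ ms, so that $M=0.5$. The slope of $v$ at the midpoint vanishes for

$$\kappa=\tfrac12J_I\,\partial_x\Psi(M/2,0)\approx6.78 .$$

At $K=1000$ this gives $\tilde J\approx1.71$, close to the value $1.7$ found there numerically. With this $\kappa$, Eq. 3 gives $|v|\approx0.02\ \mathrm{s}^{-1}$ at distance $0.1$ from the midpoint, and $|v|\approx0.4\ \mathrm{s}^{-1}$ at distance $0.2$. The central part of the line is slow for these parameters, but its limiting drift is not zero.

### Architectures that can stop the drift

We return to general $W$. On $\mathcal M$, each activity is an affine function of $x$. We call a population *frozen* if this function is constant. Two populations that are not frozen are *twins* if $m_i\equiv m_j$ or $m_i\equiv1-m_j$ on $\mathcal M$.

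This divides the populations that are not frozen into classes, some of which may have a single member. In each class $\mathcal C$ we choose a representative activity $m_{\mathcal C}$. We set $s_i=1$ if $m_i\equiv m_{\mathcal C}$, and $s_i=-1$ otherwise. Let $\ell_i$ be the $i$th column of $L$.

**Theorem 2.** *Let $\mathcal O$ be a nonempty open subset of $\mathcal M$.*

*(a) Some tuning holds $\mathcal O$ if and only if, on $\mathcal O$,*

$$
\sum_{i\in\mathcal C}s_i\sqrt{\alpha_i}\,\ell_i=0\ \text{ for every class }\mathcal C,
\qquad\text{and}\qquad
\sum_{i\ \mathrm{frozen}}\Phi^{-1}(m_i)\sqrt{\alpha_i}\,\ell_i\ \text{ is affine.} \tag{4}
$$

*In that case $B$ and $T$ can be chosen so that $v\equiv0$ solves Eq. 2 on $\mathcal O$.*

*(b) If Eq. 4 holds and $v=0$ is stable at some point of $\mathcal O$, then at least $d$ classes contain twins with different time constants. In particular $P\ge2d$, and the time constants cannot all be equal.*

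Part (a) says that the nonlinearity of a population can be cancelled only by its twins. No combination of populations with other activity profiles will do.

Part (b) identifies the mechanism. Expanding Eq. 2 for small $v$ gives a term $\Gamma v$, where $\Gamma=LG^{-1}R$ acts as a friction. If the twins had equal time constants, the cancellation that removes the drift would also remove the friction. With unequal time constants, their contributions cancel at rest but not in motion. This is the principle of derivative feedback [5], realized here through the population time constants.

### Finite $K$

Even twin populations do not produce an exact attractor.

**Theorem 3.**

*(a) For every $K$ and every choice of parameters, all steady states of Eq. 1 in $(0,1)^P$ are isolated.*

*(b) Fix the parameters in Eq. 1 other than $K$. Suppose that $v\equiv0$ is a stable solution of Eq. 2 near a closed ball of values of $x$. Then there are an integer $n\ge1$ and an analytic vector field $q_n\not\equiv0$ with the following property. Trajectories that start inside the ball, viewed in the time $s=t/K^{n/2}$, converge to $m(x(s))$, where $dx/ds=q_n(x)$. The convergence is uniform on compact intervals of $s$ on which $x(s)$ stays inside the ball.*

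*(c) Fix $P$, $\Lambda\ge1$, a box $\mathcal B=[\delta,1-\delta]^P$ with $0<\delta<\frac12$, and a closed interval $\mathcal I\subset[\delta,1-\delta]$ of positive length. Consider all networks with inputs $\sqrt K(W_Km+E_K)$ and affine variances, such that all coefficients and time constants are bounded by $\Lambda$, and $\alpha_i\ge1/\Lambda$ on $\mathcal B$. There are $c,\nu>0$ such that, for every $K\ge1$ and every such network, some $a\in\mathcal I$ satisfies*

$$|\dot m|\ge cK^{-\nu}\qquad\text{at every }m\in\mathcal B\text{ with }m_1=a .$$

In part (b), we call $n$ the *order* of the memory. Part (c) shows that retuning all the weights separately for each $K$ cannot make the drift uniformly smaller than every power of $K$.

### A cascade of inhibitory populations

Every order occurs. Take one excitatory population, labelled $0$, with time constant $\tau_E$. Add inhibitory populations $1,\dots,n$ with time constant $\tau_I$, and set

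$$
u_j=\sqrt K\sum_{i=1}^j(m_0-m_i)-T\quad(1\le j\le n),\qquad u_0=u_n,\qquad \alpha_0=\dots=\alpha_n=m_0+m_1 . \tag{5}
$$

Here $T$ is a common threshold. In a network with these mean-field equations, every neuron receives sparse random inputs of strength $\pm1/\sqrt K$ from populations 0 and 1. The remaining terms are weak all-to-all connections of the kind used in [4]. Dale's law holds, and no $K$-dependent adjustment is needed. The balanced set is $m_0=\dots=m_n=x$.

**Theorem 4.** *If $\tau_I\le\tau_E/2$, then $v\equiv0$ is a stable solution of Eq. 2 for the cascade on all of $(0,1)$. The memory has order exactly $n$, with*

$$
q_n(x)=-\frac{T+\sqrt{2x}\,\Phi^{-1}(x)}{\tau_E-\tau_I}\left(\frac{\sqrt{2x}}{\chi(x)}\right)^{n-1}. \tag{6}
$$

The case $n=1$ is the mechanism of [5], with the weight pattern of [8]. Taking $d$ independent copies of it shows that the bound $P\ge2d$ is sharp.

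For $n>1$, each inhibitory population corrects the error left by the preceding ones, as in iterated defect correction [13]. Each added population lengthens the memory by a factor of order $\sqrt K$.

## Discussion

#### Linearity of the balanced state

Strong feedback reduces the nonlinearity of the steady-state equations by a factor $\sqrt K$, and it accelerates the dynamics by the same factor. An input–output relation benefits from the first effect. Drift depends on the product of the two. Shaham and Burak noticed that $K$ has competing effects on tuning, and Eq. 3 shows that these effects compensate exactly at leading order.

They also asked whether a balanced continuous attractor can be obtained without additional mechanisms such as derivative feedback. For Eq. 1, and for stable storage on an open part of the balanced set, Theorem 2 answers no.

#### Scope and open questions

Apart from Theorem 1(d), our results concern the Gaussian mean-field equations with a fixed number of populations. Theorems 3 and 4 involve effects that can be as small as the non-Gaussian corrections, or smaller, and we do not claim them for the binary network. We do not analyze diffusion at finite $N$. Like other continuous attractor models, the cascade requires its mean weights to be matched precisely.

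Theorem 2 does not cover memories held in oscillations, in a lower-dimensional subset of $\mathcal M$, or in states that attract more slowly than $\sqrt K$. It also does not prevent a readout that knows the elapsed time from undoing the drift. Finally, the cascade reaches order $P-1$ with $P$ populations, and we do not know the largest possible order.

## Methods

### Reduction to the balanced set

Let the columns of $Q$ span a complement of $\ker W$. We use coordinates $(x,\xi)$ defined by $m=m(x)+\varepsilon Q\xi$. The following is a quantitative form of Tikhonov's theorem, with the standard Lyapunov proof [14].

**Lemma 1.** *Let $v$ be an analytic, stable solution of Eq. 2 near a compact set $\mathcal K$. There are functions $h(x,\varepsilon)$ and $q(x,\varepsilon)$, analytic near $\mathcal K\times\{0\}$, such that $q(x,0)=v(x)$ and Eq. 1 gives $\dot m=Rq(x,\varepsilon)$ at $\xi=h(x,\varepsilon)$.*

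*Add to Eq. 1 any error of size at most $\beta$. Suppose that $\varepsilon$, $\beta$ and $|\xi(0)-h(x(0),0)|$ are below a fixed small constant. Then, while $x(t)\in\mathcal K$, the variable $\xi$ stays bounded and*

$$
|\dot x-q(x,\varepsilon)|\le C\left(e^{-ct/\varepsilon}+\varepsilon\|q\|+\beta\right),\qquad \|q\|=\max_{x\in\mathcal K}|q(x,\varepsilon)|. \tag{7}
$$

*Proof.* In these coordinates $u=WQ\xi+Bm-T$. Hence $\dot m$ is analytic in $(x,\xi,\varepsilon)$, including at $\varepsilon=0$. Decomposing $\dot m=Rf+QF$ gives

$$\dot x=f,\qquad \varepsilon\dot\xi=F .$$

At $\varepsilon=0$, the condition $\dot m=Rv$ reads $WQ\xi=\sqrt\alpha\,\Phi^{-1}(y)+T-Bm$. By Eq. 2, the right side lies in $\ker L=\operatorname{range}W$. Since $WQ$ is injective, there is a unique solution $\xi=h(x,0)$.

At this point $\partial_\xi\dot m=GWQ$. Therefore $A(x)=\partial_\xi F$ is the map induced by $GW$ on $\mathbb R^P/\ker W$, and its eigenvalues have negative real parts. The implicit function theorem gives $h(x,\varepsilon)$ with $F(x,h,\varepsilon)=0$. We set $q=f(x,h,\varepsilon)$.

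For small $\eta=\xi-h(x,\varepsilon)$,

$$
\dot x=q+O(|\eta|+\beta),\qquad
\varepsilon\dot\eta=A(x)\eta+O\!\left(|\eta|^2+\varepsilon|\eta|+\varepsilon\|q\|+\beta\right).
$$

Let $S(x)$ be the positive definite solution of $A^{\mathsf T}S+SA=-\mathrm{Id}$. It is smooth in $x$. Since $\dot x$ is bounded, $V=\eta^{\mathsf T}S(x)\eta$ satisfies

$$\varepsilon\dot V\le-\tfrac12|\eta|^2+C|\eta|\,(\varepsilon\|q\|+\beta)$$

while $\eta$ and $\varepsilon$ are small. It follows that

$$|\eta(t)|\le C\left(|\eta(0)|e^{-ct/\varepsilon}+\varepsilon\|q\|+\beta\right).$$

This keeps $\eta$ small and proves Eq. 7. ∎

### Algebraic independence of Gaussian transfer functions

The next lemma is a statement of Ax–Schanuel type. We prove it by the method of Ax [15]; see [16] for a general modern framework.

**Lemma 2.** *Let $z_1,\dots,z_k$, with $k\ge1$, be nonconstant real-analytic functions on an interval, with $z_i\not\equiv\pm z_j$ for $i\ne j$. Then the field $\mathbb C(z_1,\dots,z_k,\Phi(z_1),\dots,\Phi(z_k))$ has transcendence degree at least $k+1$ over $\mathbb C$.*

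*Proof.* Let $\mathbb F$ be the field of meromorphic germs at a point of the interval, with derivative $D$. Let $\Omega$ be its space of Kähler differentials over $\mathbb C$. Write $\iota$ for contraction with $D$, and $\mathcal L=\iota\,\mathrm d+\mathrm d\,\iota$ for the Lie derivative. We use three standard facts [15, 17].

- **(A)** The differentials of a set of elements span an $\mathbb F$-space whose dimension is the transcendence degree of that set.
- **(B)** If $c_1,\dots,c_p\in\mathbb C$ are linearly independent over $\mathbb Q$ and $\sum_lc_l\,\mathrm df_l/f_l+\mathrm df_0=0$, then $f_0,\dots,f_p$ are constant.
- **(C)** Forms annihilated by $\mathcal L$ that are linearly dependent over $\mathbb F$ are linearly dependent over $\mathbb C$.

Put $y_i=\Phi(z_i)$ and $e_i=\Phi'(z_i)$, and define

$$
\omega_i=\frac{\mathrm de_i}{e_i}+z_i\,\mathrm dz_i,\qquad \theta_i=\mathrm dy_i-e_i\,\mathrm dz_i-y_i\,\omega_i .
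$$

Direct calculation gives $\iota\omega_i=\iota\theta_i=0$, $\mathrm d\omega_i=0$ and $\mathrm d\theta_i=-\theta_i\wedge\omega_i$. Hence $\mathcal L$ annihilates all these forms.

*The forms $\omega_i$.* Choose an index set $\mathcal J$ such that the $z_j^2$, $j\in\mathcal J$, are a $\mathbb Q$-basis for the span of all the $z_i^2$ modulo constants. Every $e_i$ is then algebraic over $\mathbb C(e_j:j\in\mathcal J)$.

The forms $\omega_j$, $j\in\mathcal J$, are independent over $\mathbb C$. To see this, write the coefficients of a relation as $\sum_lc_ln_{lj}$, with integers $n_{lj}$ and with $c_l$ independent over $\mathbb Q$. By (B), each $\prod_je_j^{n_{lj}}$ is constant. So each $\sum_jn_{lj}z_j^2$ is constant, and all $n_{lj}$ vanish.

*The forms $\theta_i$.* Let $\mathcal N$ be the space of $a\in\mathbb C^k$ for which $\sum_ia_i\theta_i$ lies in the $\mathbb C$-span of the $\omega_i$. We claim that $\mathcal N=0$. Otherwise, take a nonzero $a\in\mathcal N$ of minimal support, and relabel so that $a_1=1$. Applying $\mathrm d$ to the relation gives

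$$\sum_ia_i\,\theta_i\wedge\omega_i=0 .$$

Let $\lambda$ be any $\mathbb C$-linear functional on the $\mathbb C$-span of all the $\theta_i$ and $\omega_i$. By (C), it extends to an $\mathbb F$-linear functional on $\Omega$. Contraction with $\lambda$ gives

$$\sum_ia_i\lambda(\omega_i)\,\theta_i=\sum_ia_i\lambda(\theta_i)\,\omega_i .$$

Thus $\big(a_i[\lambda(\omega_i)-\lambda(\omega_1)]\big)_i$ belongs to $\mathcal N$. Its support is smaller than that of $a$, so it vanishes. Since $\lambda$ is arbitrary, $\omega_i=\omega_1$ on the support of $a$.

It follows that $(\sum_ia_i\theta_i)\wedge\omega_1=0$. We have $\omega_1\neq0$ by (B), so (C) gives $\sum_ia_i\theta_i=b\,\omega_1$ with $b\in\mathbb C$.

Write $z=z_1$. On the support of $a$, the equality $\omega_i=\omega_1$ and (B) give $e_i=c_ie_1$ and $z_i^2=z^2+\gamma_i$, with constants $c_i$ and $\gamma_i$. By hypothesis, $\gamma_i\ne0$ for $i\neq1$. For $H=(b+\sum_ia_iy_i)/e_1$, the relation becomes

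$$
\mathrm dH=\Big(zH+1+\sum_{i\ne1}a_ic_i\,\frac{z}{z_i}\Big)\mathrm dz .
$$

By (A), $H$ is algebraic over $\mathbb C(z)$, and the bracket equals $dH/dz$.

Average this equation over the Galois group of a finite Galois extension of $\mathbb C(z)$ that contains $H$ and these $z_i$. Averaging commutes with $d/dz$. It annihilates $1/z_i$ for $i\ne1$, because $z^2+\gamma_i$ is not a square in $\mathbb C(z)$. We obtain a rational function $H_0$ with

$$H_0'-zH_0=1 .$$

Such a function has no finite pole, since $H_0'$ would have a pole of higher order there. It cannot be a polynomial either, by comparison of degrees. This proves the claim.

*Counting.* The $k+|\mathcal J|$ forms $\theta_i$ and $\omega_j$, $j\in\mathcal J$, are independent over $\mathbb C$, and hence over $\mathbb F$. They are annihilated by $\iota$, whereas $\mathrm dz_1$ is not. By (A), the field generated by all the $z_i,y_i,e_i$ has transcendence degree at least $k+|\mathcal J|+1$. Removing the $e_i$ lowers this by at most $|\mathcal J|$. ∎

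### Proof of Theorem 2

Put $U(m)=\sqrt{\alpha(m)}\,\Phi^{-1}(m)$.

*Step 1: some tuning holds $\mathcal O$ exactly when $LU$ is affine on $\mathcal O$.* Suppose that a tuning holds $\mathcal O$. The matrices $W_KQ$ converge to $WQ$, which has rank $P-d$. We can therefore choose $L_K\to L$ with $L_KW_KQ=0$. Then $L_Ku=A_K(x)$ is an affine function of the coordinate $x$ alone.

Let $m^K\to m(x)\in\mathcal O$ be states at which $\dot m\to0$, with coordinates $x^K\to x$. Eq. 1 gives $u(m^K)\to U(m(x))$, and so

$$A_K(x^K)\to LU(m(x)) .$$

Applying this at $d+1$ affinely independent points shows that the coefficients of $A_K$ converge. Applying it at an arbitrary point then shows that $LU$ is the limiting affine function.

Conversely, let $LU$ be affine on $\mathcal O$. Since $L$ is surjective, we can choose $B$ and $T$ with $L(Bm-T)=LU$ on $\mathcal O$. Then $v\equiv0$ solves Eq. 2, and $U+T-Bm=WQ\xi$ for some $\xi$. At the state $m+\varepsilon Q\xi$ we have $u=U(m)+O(\varepsilon)$, and hence $\dot m=O(\varepsilon)$.

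*Step 2: $LU$ is affine exactly when Eq. 4 holds.* Since $\Phi^{-1}(1-y)=-\Phi^{-1}(y)$,

$$
LU=\sum_{i\ \mathrm{frozen}}\Phi^{-1}(m_i)\sqrt{\alpha_i}\,\ell_i+\sum_{\mathcal C}\Phi^{-1}(m_{\mathcal C})\sum_{i\in\mathcal C}s_i\sqrt{\alpha_i}\,\ell_i .
$$

Eq. 4 is therefore sufficient.

For necessity, take a point of $\mathcal O$ at which $m_{\mathcal C}\ne m_{\mathcal C'}$ and $m_{\mathcal C}\ne1-m_{\mathcal C'}$ for all distinct classes. Such points are dense. Through it, take a short segment in $\mathcal O$, with affine parameter $t$, along which every $m_{\mathcal C}$ is nonconstant.

The functions $z_{\mathcal C}=\Phi^{-1}(m_{\mathcal C})$ satisfy the hypotheses of Lemma 2, and the $\Phi(z_{\mathcal C})$ generate $\mathbb C(t)$. Hence the $z_{\mathcal C}$ are algebraically independent over the algebraic closure of $\mathbb C(t)$. If $LU$ is affine, the displayed identity is a linear relation among them and the constant function, with coefficients algebraic over $\mathbb C(t)$. The coefficient of each $z_{\mathcal C}$ must vanish. Continuity extends this to all of $\mathcal O$, and the sum over frozen populations then equals $LU$. This proves (a).

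*Step 3: friction.* At a stable point, the zero eigenvalue of $GW$ has algebraic multiplicity $d=\dim\ker GW$. It therefore has no nontrivial Jordan block.

If $\Gamma w=LG^{-1}Rw=0$ for some $w\neq0$, then $Rw=GWp$ for some $p$. This would give such a block, so $\Gamma$ has rank $d$.

Let $r_i$ be the rows of $R$. Then $r_i=0$ for frozen populations. Within a class, $r_i=s_ir_{\mathcal C}$ and $\chi(m_i)=\chi(m_{\mathcal C})$. Therefore

$$
\Gamma=\sum_{\mathcal C}\frac1{\chi(m_{\mathcal C})}\Big(\sum_{i\in\mathcal C}s_i\tau_i\sqrt{\alpha_i}\,\ell_i\Big)r_{\mathcal C}.
$$

Each term has rank at most one. By Eq. 4, it vanishes if the time constants in its class are equal. At least $d$ classes thus contain unequal time constants, which proves (b). ∎

### Proof of Theorem 1

*Part (c).* No population is frozen. The absolute slopes of the four activities are $1$, $1/J_I$, $1$ and $1/J_I$. Also $m_1+m_3=M<1$ and $m_2+m_4=M/J_I<1$. Hence there are no twins. All $\ell_i$ are nonzero, so Eq. 4 fails, and Theorem 2 gives (c). By Step 2 above, $\Psi(x,0)$ is not affine on any interval.

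*Part (a).* The values $y_i=m_i+\tau_ir_iv$ all lie in $(0,1)$ exactly when

$$-x/\tau_E<v<(M-x)/\tau_E .$$

Put $\rho=\tau_I/\tau_E\le1$. The function $\chi$ is positive and concave, since $\chi'=-\Phi^{-1}$, and it tends to zero at $0$. As $J_Iy_2=\rho y_1+(1-\rho)x$, concavity gives

$$
J_I\,\chi(y_2)\ge\chi(J_Iy_2)\ge\rho\,\chi(y_1).
$$

Together with $\alpha_1>\alpha_2$, this shows that $a=J_Ig_2-g_1>0$. In the same way, $a'=J_Ig_4-g_3>0$. Consequently

$$
\partial_v\Psi=\Big(\frac1{g_1}-\frac1{J_Ig_2}\Big)+\Big(\frac1{g_3}-\frac1{J_Ig_4}\Big)>0 .
$$

At the upper end of the range of $v$, we have $y_3\to0$, while $y_1$ and $y_2$ stay away from $0$ and $1$. If $\rho<1$, so does $y_4$, and $\Psi\to+\infty$. If $\rho=1$, then $y_4=y_3/J_I$ and $\Phi^{-1}(y_4)/\Phi^{-1}(y_3)\to1$. Since $\alpha_3>\alpha_4$, again $\Psi\to+\infty$. Symmetrically, $\Psi\to-\infty$ at the lower end.

Eq. 3 thus has a unique solution, which is analytic by the implicit function theorem. It is not identically zero, because $\Psi(x,0)$ is not affine. Its zeros are therefore isolated.

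For stability, put $b=J_0g_1g_2>0$ and $b'=J_0g_3g_4>0$. The characteristic polynomial of $GW$ is

$$
(\mu^2+a\mu+b)(\mu^2+a'\mu+b')-bb'
=\mu\left[\mu^3+(a+a')\mu^2+(aa'+b+b')\mu+ab'+a'b\right].
$$

The cubic has positive coefficients, and $(a+a')(aa'+b+b')>ab'+a'b$. By the Routh–Hurwitz criterion, its roots have negative real parts.

*Part (b).* In the sparse case, the dependence of the variances on $\kappa\varepsilon$ is an error $\beta=O(\varepsilon)$. In the all-to-all case, $\beta=0$. Integrating Eq. 7 gives, on bounded time intervals,

$$x^K(t)=x^K(0)+\int_0^tv(x^K(t'))\,dt'+O(\varepsilon).$$

Gronwall's inequality and the boundedness of $\xi$ prove (b).

*Part (d).* In the binary network, each permitted connection from population $j$ to population $i$ is present independently with probability $K/N$. Its strength is $J_{ij}/\sqrt K$, where $J_{ij}$ is the coefficient of $\sqrt K\,m_j$ in $u_i$. Each neuron is updated at Poisson times of rate $1/\tau_i$, and becomes active if its input exceeds its threshold. We use the tree argument of [18].

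To determine the state of a neuron at time $t$, go back to its last update and repeat the procedure for each presynaptic neuron. Stop on reaching time zero. In the dominating branching process, generation $l$ has expected size at most $(3Kt/\tau_I)^l/l!$. At fixed $K$, the explorations from two distinct neurons are therefore disjoint trees, with probability tending to one as $N\to\infty$.

It follows that the population activities converge in probability to deterministic limits. On the limiting tree, the numbers $n_j$ of active presynaptic neurons are independent Poisson variables with means $Km_j$. Conditioning on the last update gives

$$
\tau_i\dot m_i=-m_i+\Pr\Big(K^{-1/2}\sum_jJ_{ij}n_j+\sqrt KE_i-T_i>0\Big).
$$

By the Berry–Esseen theorem, this probability differs from $\Phi(u_i/\sqrt{\alpha_i})$ by $O(\varepsilon)$, uniformly on compact subsets of $(0,1)^4$. Lemma 1 applies with $\beta=O(\varepsilon)$, and we conclude as in (b). ∎

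### Proof of Theorem 3

*Part (a).* The steady states form a real-analytic set. If one of them is not isolated, the curve selection lemma [19] gives a nonconstant analytic arc of steady states. Along it,

$$m_i=\Phi(z_i),\qquad z_i=u_i(m)/\sqrt{\alpha_i(m)} .$$

Among the nonconstant $z_i$, choose representatives up to sign, and relabel them $z_1,\dots,z_k$, with $k\ge1$. Since $\Phi(-z)=1-\Phi(z)$, all activities belong to $\mathbb C(\Phi(z_1),\dots,\Phi(z_k))$. Every $z_i$ is algebraic over this field. The field in Lemma 2 then has transcendence degree at most $k$, a contradiction.

*Part (b).* Take $q$ from Lemma 1, so that $q(\cdot,0)\equiv0$. If $q$ vanished identically, the states $m(x)+\varepsilon Qh(x,\varepsilon)$ would form a continuum of steady states, contradicting (a). By analyticity,

$$q=\varepsilon^nq_n+O(\varepsilon^{n+1})$$

for some $n\ge1$ and $q_n\not\equiv0$. Integrating Eq. 7 with $\beta=0$, in the time $s=\varepsilon^nt$, gives

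$$x^K(s)=x^K(0)+\int_0^sq_n(x^K(s'))\,ds'+O(\varepsilon)$$

on bounded intervals of $s$. Gronwall's inequality completes the proof.

*Part (c).* The coefficients $\vartheta$ of $W_K$, $E_K$ and $\alpha$ range over a compact semialgebraic set. For $0\le\varepsilon\le1$, define

$$
Z(\varepsilon)=\min_\vartheta\ \max_{a\in\mathcal I}\ \min_{m\in\mathcal B,\ m_1=a}\ \max_i\big|(W_Km+E_K)_i-\varepsilon\,U_i(m)\big| .
$$

The expression inside the absolute value is analytic near its compact domain. Thus $Z$ is continuous and subanalytic [19].

The proof of (a) needs positive variances only near the steady state in question. For $\varepsilon>0$, each network therefore has finitely many steady states in $\mathcal B$, and so $Z(\varepsilon)>0$. By Łojasiewicz's inequality [19], a continuous subanalytic function on $[0,1]$ that is positive on $(0,1]$ is bounded below by $c\,\varepsilon^{p}$ for some $c>0$ and $p>1$.

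Given a network, take the maximizing $a$. At every $m\in\mathcal B$ with $m_1=a$, some $i$ satisfies

$$\big|u_i/\sqrt{\alpha_i}-\Phi^{-1}(m_i)\big|\ge c'\varepsilon^{p-1}.$$

The function $\Phi$ is increasing, and its derivative is bounded below on a neighborhood of $\Phi^{-1}([\delta,1-\delta])$. Since $\tau_i\le\Lambda$, we obtain $|\dot m_i|\ge c''\varepsilon^{p-1}$. ∎

### Proof of Theorem 4

Here $R=(1,\dots,1)^{\mathsf T}$ and $L=(1,0,\dots,0,-1)$. Eq. 2 reads $\Phi^{-1}(x+\tau_Ev)=\Phi^{-1}(x+\tau_Iv)$, so $v=0$.

*Stability.* On $\mathbb R^{n+1}/\ker W$, use the coordinates $w_j=\sum_{i=1}^j(m_0-m_i)$ for $1\le j\le n$, and put $w_0=0$. Up to a positive factor, $GW$ maps $m$ to $(\rho w_n,w_1,\dots,w_n)$, where $\rho=\tau_I/\tau_E\le\frac12$. An eigenvector with eigenvalue $\mu$ therefore satisfies

$$\mu(w_j-w_{j-1})=\rho w_n-w_j .$$

With $p_j=\rho w_n-w_j$, this is $(1+\mu)p_j=\mu p_{j-1}$.

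Suppose that $\operatorname{Re}\mu\ge0$. Then $|\mu/(1+\mu)|<1$. Since $p_0=\rho w_n$ and $p_n=(\rho-1)w_n$, we have

$$
(1-\rho)\,|w_n|=\Big|\frac{\mu}{1+\mu}\Big|^n\rho\,|w_n| .
$$

As $\rho\le1-\rho$, this forces $w_n=0$. Then all $p_j$ and all $w_j$ vanish, a contradiction. Hence $v=0$ is stable.

*Drift.* At the state $m(x)+\varepsilon Qh(x,\varepsilon)$ of Lemma 1, every population has $\dot m_j=q=O(\varepsilon)$. Thus

$$u_j=\sqrt{m_0+m_1}\;\Phi^{-1}(y_j),\qquad y_j=m_j+\tau_jq=x+O(\varepsilon).$$

Put $\Delta_j=m_0-m_j$ and $\gamma=\sqrt{2x}/\chi(x)$. Eq. 5 with $j=1$ gives

$$
\Delta_1=\varepsilon\big(T+\sqrt{2x}\,\Phi^{-1}(x)\big)+O(\varepsilon^2).
$$

For $j\ge2$ we have $y_j-y_{j-1}=\Delta_{j-1}-\Delta_j$. Eq. 5 and the mean value theorem give

$$
\Delta_j=\varepsilon(u_j-u_{j-1})=\varepsilon\big(\gamma+O(\varepsilon)\big)(\Delta_{j-1}-\Delta_j).
$$

Hence $\Delta_j=\varepsilon\gamma\,(1+O(\varepsilon))\,\Delta_{j-1}$, and

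$$\Delta_n=\varepsilon^n\gamma^{n-1}\big(T+\sqrt{2x}\,\Phi^{-1}(x)\big)+O(\varepsilon^{n+1}).$$

Finally, $u_0=u_n$ implies $y_0=y_n$, that is, $q=-\Delta_n/(\tau_E-\tau_I)$. This gives Eq. 6, whose right side is not identically zero. ∎
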